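# Total Orders for Pure Exploration with Infinite Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky Track-and-Stop chooses among its candidate answers with a fixed total order. For infinite answer spaces, orders have been argued to fail from dimension two on, and have been replaced by history-dependent rules. We determine what each order costs. With $K$ arms, the worst-case ratio to the optimal asymptotic sample complexity is exactly $\min\{K,m\}$, where $m$ is the largest number of cluster points that can lie above an increasing sequence. The original algorithm is therefore optimal in every dimension under a space-filling order, while the lexicographic order loses a factor $K$. From dimension two on, however, every fixed order can approach the lower bound arbitrarily slowly. We construct a random order that has optimal stability and gives a polynomial remainder under Hölder conditions.

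## 1 INTRODUCTION

In *pure exploration*, a learner samples $K$ distributions with unknown means $\mu$. It must return an element of a set of correct answers $\mathcal X^\star(\mu)\subseteq\mathcal X$ with probability at least $1-\delta$, using few samples. As $\delta\to0$, the optimal cost is $T^*(\mu)\log(1/\delta)$. It is governed by the set $\mathcal X_F(\mu)$ of correct answers that are easiest to certify.

Different easiest answers may require different sampling proportions, and alternating between them wastes samples. Sticky Track-and-Stop (Sticky-TaS; Degenne and Koolen, 2019) avoids this. It maintains an outer estimate $\mathcal X_t$ of $\mathcal X_F(\mu)$ and always works on the least element of $\mathcal X_t$ for a fixed total order. When $\mathcal X$ is finite, every order is asymptotically optimal.

Poiani, Bernasconi and Celli (2026) extended the theory to compact $\mathcal X\subset\mathbb R^d$. They proved that an algorithm is optimal as soon as its selected answers converge, and that the natural order achieves this on the line. For $d\ge2$ they argued, with a lexicographic example and a simulation, that a total order no longer suffices. They then obtained convergence from a rule that stores past selections and backtracks through them.

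The order is a parameter of Sticky-TaS, and a square carries many orders besides the lexicographic one. This suggests a question: *which orders make Sticky-TaS optimal, and how many samples do the others waste?*

### 1.1 Contributions

In Section 3 we attach to each order a number $m\in\{1,2,\dots,\infty\}$, its *ambiguity*. We prove that the worst-case asymptotic loss of Sticky-TaS is exactly the factor $\min\{K,m\}$ (Theorem 1). Every compact answer space has an explicit order with $m=1$, so **no history is needed for asymptotic optimality**. On a cube of dimension $d\ge2$, every order that first minimizes a non-constant continuous score has $m=\infty$. All intermediate values occur (Proposition 1).

Section 4 turns to rates on cubes with $d\ge2$. **(i)** For every fixed order, the remainder in the sample complexity can exceed any prescribed $o(\log(1/\delta))$, even on two-armed Lipschitz instances (Theorem 2). **(ii)** There is a random order for which enlarging a set by $\epsilon$ moves its least element by $O(\epsilon\log(1/\epsilon))$ in expectation, and this is optimal (Theorem 3). **(iii)** With that order, the remainder on Lipschitz instances is $\widetilde O(\log^{3/4}(1/\delta))$ (Theorem 4).

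**Additional Related Works.** Our upper bounds follow the good-event analysis of Degenne and Koolen (2019) and Poiani et al. (2026). Both papers bound non-convergent rules through the convex hull of the oracle weights, and our bound by $K$ combines that idea with Carathéodory's theorem. Poiani et al. (2025) give finite-confidence bounds for Sticky-TaS with finitely many answers. Das et al. (2026) handle a continuum of answers by ordering a finite grid, which is optimal up to the mesh.

Selecting a point through successively finer covers is classical in measurable selection (Kuratowski and Ryll-Nardzewski, 1965). It also underlies the backtracking rule of Poiani et al. (2026). Our random order uses the random radii and permutations of Calinescu et al. (2005), at all scales as in Fakcharoenphol et al. (2004). It is a geometric relative of min-wise hashing (Broder et al., 2000). Our lower bounds draw on two known phenomena: optimistic rules split their samples evenly among tied arms (Kalvit and Zeevi, 2021), and one cannot choose continuously from the pairs of points of a circle (Michael, 1951).

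## 2 PRELIMINARIES

**Mathematical Background.** We write $\|\cdot\|$ for the sup norm, $\Delta_K$ for the simplex with vertices $e_1,\dots,e_K$, and $\mathbf 1$ for the all-ones vector. The answer space $\mathcal X\subseteq[0,1]^d$ has at least two points, and $\mathcal B_\rho(A)$ is the closed $\rho$-neighbourhood of $A$ in $\mathcal X$.

For Sticky-TaS to be defined, an order $\prec$ must be *admissible*: every non-empty compact $X\subseteq\mathcal X$ has a least element $\min X$, and this element is a Borel function of $X$. All orders below are total and admissible.

**Learning Model.** We use the model of Poiani et al. (2026). The arms belong to a canonical exponential family whose divergence satisfies $\mathrm{kl}(p,q)\ge(p-q)^2/(2\sigma^2)$. The mean vector lies in a known set $\mathcal M\subseteq\Theta^K$, where $\Theta$ is a compact interval in the interior of the range of means. We write $N(t)$ for the pull counts, $\hat\mu(t)$ for the empirical means, $\tau_\delta$ for the stopping time, and $L=\log(1/\delta)$.

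**Divergences.** Let $\neg x=\{\lambda\in\mathcal M:x\notin\mathcal X^\star(\lambda)\}$, assumed non-empty, and let $\neg A=\bigcap_{x\in A}\neg x$. Define
$$D(\mu,\omega,\Lambda)=\inf_{\lambda\in\Lambda}\sum_k\omega_k\,\mathrm{kl}(\mu_k,\lambda_k),\qquad D(\mu,\Lambda)=\max_{\omega\in\Delta_K}D(\mu,\omega,\Lambda),\qquad D(\mu)=\max_{x\in\mathcal X}D(\mu,\neg x).$$
Then $T^*(\mu)=1/D(\mu)$, and $\mathcal X_F(\mu)$ is the set of maximizers in the last expression. As in Poiani et al. (2025), we maximize over all of $\mathcal X$. For $\mu\in\mathcal M$ this changes nothing, since wrong answers have value zero.

**Regular Problems.** Poiani et al. (2026) call a problem *regular* if it satisfies three assumptions.

- **(A1)** $\mathcal X$ and all the sets $\mathcal X^\star(\lambda)$ are compact.
- **(A2)** Each $\mu\in\mathcal M$ has an answer $x$ with $\mu\notin\mathrm{cl}(\neg x)$. Hence $D(\mu)>0$.
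- **(A3)** For small $\rho$, all the sets $\neg\mathcal B_\rho(x)$ are non-empty. As $\rho\to0$, $D(\mu,\omega,\neg\mathcal B_\rho(x))\to D(\mu,\omega,\neg x)$ uniformly on $\Theta^K\times\Delta_K\times\mathcal X$.

Their Theorem 2 states that, on a regular problem, every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/L\ge T^*(\mu)$.

We always assume (A1) and (A2). Our counterexamples satisfy (A3), and our upper bounds do not use it. This is useful because (A3) can fail even for the regression of a polynomial (Sun et al., 2026).

**Sticky-TaS.** Let $g(t)=C_0t^{10}$ for a constant $C_0\ge1$. After pulling each arm once, the algorithm repeats four steps.

1. Form $C_t=\{\lambda\in\mathrm{cl}\,\mathcal M:\sum_kN_k(t)\,\mathrm{kl}(\hat\mu_k(t),\lambda_k)\le\log g(t)\}$ and $\mathcal X_t=\bigcup_{\lambda\in C_t}\mathcal X_F(\lambda)$.
2. Select $x_t=\min\mathcal X_t$, or any answer if $C_t$ is empty.
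3. Choose $\omega(t)\in\arg\max_\omega D(\hat\mu(t),\omega,\neg x_t)$ and sample by C-Tracking (Garivier and Kaufmann, 2016).
4. Stop when $Z_t:=\max_xD(\hat\mu(t),N(t),\neg x)$ exceeds $\beta_{t,\delta}$, and return a maximizer.

We fix a threshold with $L\le\beta_{t,\delta}\le L+O(\log(2+L+t))$ that makes Step 4 $\delta$-correct for every sampling rule (Kaufmann and Koolen, 2021; Poiani et al., 2026, Appendix E.1). The order therefore affects only the number of samples.

## 3 THE PRICE OF AN ORDER

### 3.1 An Exact Formula

**Definition 1 (Price).** The price of an order on $\mathcal X$ is
$$\mathrm{price}_K(\prec)=\sup\ \limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{T^*(\mu)\log(1/\delta)}.$$
Here Sticky-TaS uses $\prec$, and the supremum is over all regular $K$-armed problems with answer space $\mathcal X$ and all $\mu\in\mathcal M$.

**Definition 2 (Ambiguity).** The ambiguity $m(\prec)$ is the supremum of the integers $k$ for which some sequence $y_1\preceq y_2\preceq\cdots$ has $k$ distinct cluster points $a_1,\dots,a_k$ with $y_n\preceq a_i$ for all $n$ and $i$.

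Constant sequences show that $m(\prec)\ge1$. The ambiguity depends only on the order and the topology of $\mathcal X$.

**Theorem 1 (Price of an Order).** *For every order and every $K\ge1$,*
$$\mathrm{price}_K(\prec)=\min\{K,m(\prec)\}.$$
*The supremum is attained by a Gaussian problem. The upper bound also holds for problems that violate (A3).*

**Proof Sketch.** As $\mathcal X_t$ shrinks, its least element essentially increases, and it accumulates only in $\mathcal X_F(\mu)$. This leaves at most $m$ possible limits. One of them receives a fraction $1/m$ of the rounds, which gives the upper bound (Appendix A).

Conversely, take an increasing sequence that cycles among $k$ cluster points. We build a problem in which the answers near the $i$-th point are certified by arm $i$ alone. An answer stays in $\mathcal X_t$ roughly as long as the upper confidence bound of its arm exceeds a prescribed level. The order then forces the algorithm to sample an arm with nearly the largest bound, and the samples split into $k$ equal parts (Appendix B).

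### 3.2 Good and Bad Orders

**Definition 3 (Cover order).** Let $\mathcal P_1,\mathcal P_2,\dots$ be finite lists of closed sets. Suppose that each list covers $\mathcal X$ and that the largest diameter in $\mathcal P_j$ tends to zero. The $j$-th *digit* of $x$ is the position of the first set of $\mathcal P_j$ that contains $x$. The *cover order* compares points by their first differing digit.

**Proposition 1.**

1. *Every cover order is admissible and has $m=1$.*
2. *Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $f$ be continuous and non-constant. If $f(x)<f(y)$ implies $x\prec y$, then $m(\prec)=\infty$.*
3. *Every positive integer is the ambiguity of some order on $[0,1]^d$.*

The proof is in Appendix C.

**Examples.** Ordering points by the time of their first visit by the Hilbert curve gives a cover order. So does the following procedure for computing $\min\mathcal X_t$: bisect the cube along the coordinates in turn, and keep the closed lower half whenever it meets $\mathcal X_t$. With either order, Sticky-TaS is asymptotically optimal on every regular problem.

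In contrast, for $d\ge2$ the lexicographic order has price $K$, the worst possible. The same holds for selecting an answer of minimum norm, however ties are broken.

## 4 RATES AND RANDOM ORDERS

### 4.1 Fixed Orders Have No Rate

To discuss remainders we need a quantitative form of continuity.

**Definition 4 (Hölder instance).** Let $\alpha,\gamma\in(0,1]$. The instance $\mu$ is *$(\alpha,\gamma)$-Hölder* if there is $C$ such that, for all $\lambda\in\mathrm{cl}\,\mathcal M$, $\omega\in\Delta_K$ and $x,x'\in\mathcal X$,
$$\mathcal X_F(\lambda)\subseteq\mathcal B_{C\|\lambda-\mu\|^\alpha}(\mathcal X_F(\mu)),\qquad|D(\mu,\omega,\neg x)-D(\mu,\omega,\neg x')|\le C\|x-x'\|^\gamma.$$
It is *Lipschitz* if $\alpha=\gamma=1$.

Every instance of a finite-answer problem is Lipschitz. Every instance of a regular Gaussian problem with semialgebraic $\mathcal M$, $\mathcal X$ and $\mathcal X^\star$ is Hölder. Indeed, the two moduli involved are then bounded semialgebraic functions of one variable that tend to zero at zero, so each is bounded by a multiple of a positive power.

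**Theorem 2 (No Rate).** *Let $\prec$ be any order on $[0,1]^d$ with $d\ge2$, and let $\xi(L)\downarrow0$ as $L\to\infty$. There is a regular two-armed Gaussian problem with a Lipschitz instance $\mu$ such that, along a sequence $\delta\to0$,*
$$\mathbb E_\mu[\tau_\delta]\ge T^*(\mu)L+\xi(L)L.$$

**Proof Sketch.** Fix a typical point $\bar x$. At arbitrarily small distances from $\bar x$, the predecessors of $\bar x$ touch its successors. We place successors in $\mathcal X_F(\mu)$, and make the neighbouring predecessors remain plausible for as long as we wish. Each time one is ruled out, the algorithm changes its sampling proportions very late (Appendix D).

### 4.2 An Optimally Stable Random Order

This construction needs to know the order, which suggests drawing it at random. For a non-empty compact set $F$, define
$$\mathrm{osc}_\epsilon(F)=\sup\{\|\min X-\min F\|:X\text{ compact},\ F\subseteq X\subseteq\mathcal B_\epsilon(F)\}.$$
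The supremum is taken after the order is drawn. We need this because $\mathcal X_t$ depends on the order through the earlier samples.

**Theorem 3 (Optimal Stability).** *The following hold for all $\epsilon\le1/12$.*

1. *There is a random cover order, not depending on $\epsilon$, such that $\mathbb E[\mathrm{osc}_\epsilon(F)]\le Cd^3\epsilon\log(1/\epsilon)$ for every $F$. The constant $C$ is universal.*
2. *Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $S,\bar S$ be jointly distributed random maps from non-empty finite sets to points, with $\bar S(F)\in F$. Then some finite $F$ satisfies*
$$\mathbb E\sup_{X\text{ finite},\ F\subseteq X\subseteq\mathcal B_\epsilon(F)}\|S(X)-\bar S(F)\|\ \ge\ \frac{\epsilon}{16}\Big\lfloor\log_4\frac1{3\epsilon}\Big\rfloor.$$

Taking $S=\bar S=\min$ shows that no random order has a better dependence on $\epsilon$. The second part also covers history-dependent rules whose limit $\bar S(F)$ depends only on $F$ and on their coins: let $S(X)$ be the answer selected after seeing $X$ for $t$ rounds. On the line, the natural order has $\mathrm{osc}_\epsilon\le\epsilon$. Higher dimension thus costs randomization and one logarithm.

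**Theorem 4 (Polynomial Remainder).** *Run Sticky-TaS with the order of Theorem 3, drawn once before sampling. On every $(\alpha,\gamma)$-Hölder instance,*
$$\mathbb E_\mu[\tau_\delta]\le T^*(\mu)L+O\big(L^{1-\alpha\gamma/4}(\log L)^{3/2}\big).$$

Both results are proved in Appendix E. In particular, on the instances of Theorem 2, randomizing the order reduces the remainder to $\widetilde O(L^{3/4})$.

## 5 FUTURE WORK

The exponent in Theorem 4 comes from the forced exploration of C-Tracking, and we do not claim that it is optimal. Theorem 3 leaves open whether the logarithm can be removed by a rule whose limit depends on the whole sequence of candidate sets. Finally, our hard problems are built from the order. It would be interesting to compute the price of the lexicographic order within a fixed class, such as zero-sum games.

# Supplementary Material

## A Proof of the Upper Bound in Theorem 1

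Fix $\mu\in\mathcal M$ and let $F=\mathcal X_F(\mu)$. Constants $C$ may depend on the problem and on $\mu$, but not on $t$, $\delta$ or the order. The sampling rule does not involve $\delta$, so we let it run forever.

### A.1 Preliminary Results

We use two published facts. First, C-Tracking ensures (Garivier and Kaufmann, 2016, Lemma 7)
$$N_k(t)\ge\sqrt t-C,\qquad\Big\|N(t)-\sum_{s\le t}\omega(s)\Big\|\le C\sqrt t.\tag{1}$$
Second, for any sampling rule, $t\ge2$ and $z\ge K+1$,
$$\mathbb P_\mu\Big(\sum_kN_k(t)\,\mathrm{kl}(\hat\mu_k(t),\mu_k)\ge z\Big)\le e^{K+1-z}\big(z\lceil z\log t\rceil/K\big)^K.$$
This is Theorem 2 of Magureanu et al. (2014), in the exponential-family form used by Garivier and Kaufmann (2016).

Define the events
$$G_s=\Big\{\sum_kN_k(s)\,\mathrm{kl}(\hat\mu_k(s),\mu_k)<\log g(s)\Big\},\qquad\mathcal E_t=\bigcap_{\sqrt t\le s\le t}G_s.$$
Then $\mathbb P_\mu(G_s^c)\le Cs^{-9}$ and $\mathbb P_\mu(\mathcal E_t^c)\le Ct^{-4}$. Summing tail probabilities gives
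$$\mathcal E_t\subseteq\{\tau_\delta\le t\}\text{ for all }t\ge t_0\quad\Longrightarrow\quad\mathbb E_\mu[\tau_\delta]\le t_0+C.\tag{2}$$

As an infimum of non-negative linear forms, $D(\mu,\cdot,\Lambda)$ is homogeneous, non-decreasing and superadditive on $\mathbb R_+^K$. Let $\Theta'$ be a compact interval of means that contains $\Theta$ in its interior.

**Lemma 1.** *On $(\Theta')^K\times\Delta_K\times\mathcal X$, the function $D(\lambda,\omega,\neg x)$ is Lipschitz in $(\lambda,\omega)$ uniformly in $x$, and jointly upper semicontinuous. The correspondence $\mathcal X_F$ has non-empty values and a closed graph. In particular, $\mathcal X_t$ is compact.*

*Proof.* The functions under the infimum are uniformly Lipschitz in $(\lambda,\omega)$, which gives the first claim. If $\lambda'\in\neg x$, then $\lambda'\in\neg x'$ for all $x'$ near $x$, because $\mathcal X^\star(\lambda')$ is closed. Hence the infimum is upper semicontinuous in $x$. Together with the Lipschitz bound, this gives joint upper semicontinuity.

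By compactness, $D(\lambda,\neg x)$ is also upper semicontinuous, and all maxima are attained. The function $D(\lambda)$ is Lipschitz, so the graph $\{(\lambda,x):D(\lambda,\neg x)\ge D(\lambda)\}$ is closed. ∎

**Lemma 2.** *Let $\zeta_s=s^{-1/4}\sqrt{\log s}$. For large $s$, on $G_s$, both $\hat\mu(s)$ and $C_s$ lie within $C\zeta_s$ of $\mu$, and*
$$D(\mu,\omega(s),\neg x_s)\ge D(\mu)-C\zeta_s.\tag{3}$$
*For large $t$, on $\mathcal E_t$,*
$$Z_t\ge\max_xD\Big(\mu,\sum_{\sqrt t\le s\le t}\omega(s),\neg x\Big)-Ct\zeta_t.\tag{4}$$

*Proof.* The first claim follows from (1) and the quadratic lower bound on $\mathrm{kl}$. Take $\lambda\in C_s$ with $x_s\in\mathcal X_F(\lambda)$. By Lemma 1, consecutive terms of the following list differ by at most $C\zeta_s$:
$$D(\mu,\omega(s),\neg x_s),\quad D(\hat\mu(s),\omega(s),\neg x_s)=D(\hat\mu(s),\neg x_s),\quad D(\lambda,\neg x_s)=D(\lambda),\quad D(\mu).$$
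This proves (3). For (4), replace $\hat\mu(t)$ by $\mu$ and $N(t)$ by $\sum_{s\le t}\omega(s)$, using Lemma 1 and (1). Then drop the rounds before $\sqrt t$. ∎

### A.2 Counting the Possible Limits

**Lemma 3.** *There is a deterministic compact set $A$ with at most $m(\prec)$ points such that, for every $\eta>0$ and all large $s$, we have $x_s\in\mathcal B_\eta(A)$ on $G_s$.*

*Proof.* Let $F_r$ be the union of $\mathcal X_F(\lambda)$ over all $\lambda\in\mathrm{cl}\,\mathcal M$ with $\|\lambda-\mu\|\le r$. By Lemma 1, these sets are compact and decrease to $F$ as $r\downarrow0$. Put
$$I=\{x:x\preceq\min F_r\text{ for some }r>0\},\qquad A=\bigcap_{r>0}\mathrm{cl}(I\cap F_r)\subseteq F.$$
The inequality defining $G_s$ is strict, so on $G_s$ the set $C_s$ contains a relative neighbourhood of $\mu$. Thus $F_r\subseteq\mathcal X_s\subseteq F_{C\zeta_s}$ for some $r>0$, and $x_s\in I\cap F_{C\zeta_s}$. By compactness, this last set lies in $\mathcal B_\eta(A)$ for large $s$. It remains to count the points of $A$.

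Suppose that some $x$ lies in $I\cap F$. Then $x=\min F_r$ for some $r$. Every point of $I$ is $\preceq x$, because $x$ belongs to every $F_{r'}$. Hence $I\cap F_r=\{x\}$ and $|A|=1$.

Suppose instead that $I\cap F=\emptyset$. Then each $x\in I$ strictly precedes all of $F_r$ once $r$ is small. Given distinct $a_1,\dots,a_k\in A$, choose recursively $y_n\in I\cap F_{r_n}$ within $1/n$ of $a_i$, where $i\equiv n\pmod k$. Take $r_n$ so small that $y_{n-1}$ precedes all of $F_{r_n}$. The sequence increases, and each $a_i$ is a cluster point. Each $a_i$ is also an upper bound, since it lies in $F$. Hence $k\le m(\prec)$. ∎

**Lemma 4.** *For every $\eta>0$ and all large $t$, on $\mathcal E_t$,*
$$Z_t\ge t\,\big(D(\mu)/K-\eta\big)\qquad\text{and}\qquad Z_t\ge t\,\big(D(\mu)/m(\prec)-\eta\big).$$
*The first inequality holds from a time that does not depend on the order.*

*Proof.* Let $Q=\{(\omega,x):D(\mu,\omega,\neg x)=D(\mu)\}$, and fix $\eta'>0$. By upper semicontinuity, any limit of pairs satisfying (3) with $s\to\infty$ lies in $Q$. So, for large $s$ and every order, on $G_s$ there is $(\omega'(s),a_s)\in Q$ with $\|\omega'(s)-\omega(s)\|\le\eta'$. Replacing $\omega$ by $\omega'$ in (4) costs at most $C\eta't$. Let $n=t-O(\sqrt t)$ be the number of terms in that sum.

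By Carathéodory's theorem in dimension $K-1$, the average of the $\omega'(s)$ is a convex combination of $K$ of them. Their sum therefore dominates $(n/K)\,\omega'(s_0)$ for some $s_0$. Taking $x=a_{s_0}$ gives a value of at least $nD(\mu)/K$.

For a fixed order with $m(\prec)<\infty$, Lemma 3 shows that the limits lie in $Q\cap(\Delta_K\times A)$, so we may take $a_s\in A$. Some $a\in A$ occurs at least $n/m(\prec)$ times. By superadditivity, $x=a$ gives a value of at least $nD(\mu)/m(\prec)$. Choosing $\eta'$ small proves both claims. ∎

Let $k=\min\{K,m(\prec)\}$. By Lemma 4 and the bound on $\beta_{t,\delta}$, (2) applies with $t_0=(1+o(1))L/(D(\mu)/k-\eta)$. Letting $\delta\to0$ and then $\eta\to0$ proves the upper bound in Theorem 1. ∎

## B Proof of the Lower Bound in Theorem 1

### B.1 A Family of Regular Problems

Take Gaussian arms with unit variance, $\mathcal M=\Theta^K=[-3,3]^K$, and $b_0=1/(2K)$. A *wall problem* is specified by a compact set $Y\subseteq\mathcal X$, a number $M\ge2$, and continuous maps $u:\mathcal X\to\Delta_K$ and $c:\mathcal X\to[0,b_0/2]$. We require two *marked* points $p,p'\in Y$ with $u(p)=u(p')$ and $c(p)=0<c(p')$. Set $h=c(p')/2$ and
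$$\kappa(x)=\min_{y\in Y}\big\{\|x-y\|+\|u(x)-u(y)\|_1+|c(x)-c(y)|\big\},$$
$$b(x)=\max\{b_0,\,1-M\kappa(x)\},\qquad\ell_\lambda(x)=|\langle u(x),\lambda\rangle-c(x)|.$$
The answer $x$ is declared wrong exactly on two thin walls:
$$\neg x=\{\lambda\in\mathcal M:0<\ell_\lambda(x)-b(x)<h\}.$$

**Lemma 5.** *A wall problem is regular. If $u$ and $c$ are Lipschitz, then $D(\mu,\omega,\neg x)$ is Lipschitz in $x$, uniformly in $\mu$ and $\omega$.*

*Proof.* For each $\lambda$, the wrong answers form an open set, which gives (A1). The closed walls of $p$ and $p'$ are disjoint, which gives (A2) and shows that $\mathcal X^\star(\lambda)\ne\emptyset$.

Let $0<\eta<h/2$. Choose $\rho$ so that moving $x$ by at most $\rho$ changes $\ell_\lambda(x)-b(x)$ by less than $\eta$, for all $\lambda\in\mathcal M$. Then $\neg\mathcal B_\rho(x)$ contains the non-empty set
$$\{\lambda\in\mathcal M:\eta\le\ell_\lambda(x)-b(x)\le h-\eta\}.$$
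Any $\lambda\in\neg x$ has $|\langle u(x),\lambda\rangle|\le2$. It therefore reaches this set by moving at most a fraction $\eta$ of the way towards $3\cdot\mathbf 1$ or $-3\cdot\mathbf 1$. The move has length at most $6\eta$, so
$$D(\mu,\omega,\neg\mathcal B_\rho(x))\le D(\mu,\omega,\neg x)+36\eta.$$
This proves (A3). In the Lipschitz case, $\rho$ can be taken proportional to $\eta$. The left side bounds $D(\mu,\omega,\neg x')$ for all $x'\in\mathcal B_\rho(x)$, and $D$ is bounded, so the last claim follows. ∎

**Lemma 6.** *Let $\|\lambda\|\le b_0/4$. If $u(x)$ is a vertex, or if $\omega\ge u(x)/2$ coordinatewise, then*
$$D(\lambda,\omega,\neg x)=\frac{(b(x)-\ell_\lambda(x))^2}{2\chi},\qquad\chi=\sum_{k:\,u_k(x)>0}\frac{u_k(x)^2}{\omega_k}.\tag{5}$$
*For every $x$, the unique optimal weight vector is $u(x)$, and $D(\lambda,\neg x)=(b(x)-\ell_\lambda(x))^2/2$. Moreover, $\mathcal X_F(\lambda)=\arg\min_{y\in Y}\ell_\lambda(y)$, and $T^*(0)=2$.*

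*Proof.* Since $\ell_\lambda\le3b_0/4$, the gap $\Gamma(x)=b(x)-\ell_\lambda(x)$ lies in $(0,1]$. Every $\lambda'\in\neg x$ has $|\langle u(x),\lambda'-\lambda\rangle|>\Gamma(x)$, so Cauchy–Schwarz gives "$\ge$" in (5).

For equality, move coordinate $k$ by $\Gamma(x)u_k(x)/(\omega_k\chi)$ towards the nearer wall, leaving it fixed if $u_k(x)=0$. If $u(x)=e_i$, just move coordinate $i$ by $\Gamma(x)$. As $\chi\ge1$, the move has norm at most $2$ in both stated cases. Its endpoint is thus interior to $\mathcal M$, lies in $\mathrm{cl}(\neg x)$, and attains (5).

We have $\chi=1$ only at $\omega=u(x)$. So $u(x)$ is a strict local maximizer of a concave function, and hence its unique maximizer.

Finally, let $x\notin Y$. If $b(x)=b_0$, then $\Gamma(x)\le b_0<1-3b_0/4\le\Gamma(y)$ for all $y\in Y$. Otherwise, the point $y$ attaining $\kappa(x)$ has $\Gamma(y)\ge1-\ell_\lambda(x)-\kappa(x)>\Gamma(x)$. So all maximizers of $\Gamma$ lie in $Y$, where $b=1$. At $\lambda=0$, the point $p$ has gap $1$. ∎

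### B.2 Forcing an Even Split

Let $k=\min\{K,m(\prec)\}$ and $\mu=0$. It suffices to build a wall problem on which
$$\limsup_{t\to\infty}Z_t/t\le1/(2k)\quad\text{almost surely.}\tag{6}$$
Indeed, each $Z_t$ is finite and $\beta_{t,\delta}\ge L$, so (6) gives $\liminf_{\delta\to0}\tau_\delta/L\ge2k$ almost surely. Fatou's lemma then yields $\liminf\mathbb E_0[\tau_\delta]/L\ge kT^*(0)$.

If $k=1$, take any wall problem with $|Y|=2$ and $u\equiv e_1$. By Lemma 6, $Z_t\le t/2$ once $\hat\mu(t)$ is small, which gives (6). Assume from now on that $k\ge2$.

**The problem.** Let $i(n)\in\{1,\dots,k\}$ be congruent to $n$ modulo $k$. Thinning the sequence of Definition 2, we get $y_1\prec y_2\prec\cdots$ and distinct upper bounds $a_1,\dots,a_k$ with $\|y_n-a_{i(n)}\|\to0$. The sets $Y_i=\{a_i\}\cup\{y_n:i(n)=i\}$ are compact and disjoint. Let $Y$ be their union.

Set $c(y_n)=r_n:=b_0/(2n)$ and $c(a_i)=0$, and extend $c$ by Tietze's theorem. Take $u$ continuous and equal to $e_i$ on a neighbourhood of $Y_i$. Take $M$ so large that $b=b_0$ outside these neighbourhoods. The marked points are $a_1$ and $y_1$.

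**The selected answers.** By the law of the iterated logarithm, $\sum_jN_j(t)\hat\mu_j(t)^2=O(\log\log t)$ almost surely. Together with (1), this shows that for large $t$ the set $C_t$ is an ellipsoid that contains $0$ and lies in $\{\|\lambda\|\le b_0/4\}$. Moreover,
$$U_j(t):=\max_{\lambda\in C_t}\lambda_j=(1+o(1))\sqrt{2\log g(t)/N_j(t)}\ \longrightarrow\ 0.$$
Lemma 6 gives $\mathcal X_t\subseteq Y$ and two implications.

- If $r_n\le U_{i(n)}(t)$, then by convexity some $\lambda\in C_t$ has $\ell_\lambda(y_n)=0$. Hence $y_n\in\mathcal X_t$.
- If $y_n\in\mathcal X_t$, then $\ell_\lambda(y_n)\le\ell_\lambda(y_{n+k})$ for some $\lambda\in C_t$. Hence $U_{i(n)}(t)>r_{n+k}$.

So $x_t=y_n$ for the least $n$ with $y_n\in\mathcal X_t$, and this index tends to infinity with $t$. Let $i=i(n)$, so that $\omega(t)=e_i$. None of $y_{n-k},\dots,y_{n-1}$ is in $\mathcal X_t$, so $U_j(t)<r_{n-k}$ for every $j\le k$. Therefore
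$$\frac{U_j(t)}{U_i(t)}\le\frac{r_{n-k}}{r_{n+k}}\to1,\qquad\text{and so}\qquad N_i(t)\le(1+o(1))\min_{j\le k}N_j(t)\le(1+o(1))\frac tk.$$

**The stopping statistic.** For any arm $i$, apply this bound at the last round $s\le t$ with $\omega(s)=e_i$. By (1), $N_i(t)\le N_i(s)+O(\sqrt t)$. An arm that is targeted only finitely often has $N_i(t)=O(\sqrt t)$. Hence $\max_iN_i(t)\le(1+o(1))t/k$.

For every answer $x$, either $u(x)$ is a vertex or $b(x)=b_0$. Lemma 6 therefore gives $Z_t\le\frac12\max\{\max_iN_i(t),\,tb_0^2\}$. Since $b_0^2\le1/k$, this proves (6) and completes the proof of Theorem 1. ∎

## C Proof of Proposition 1

**Part 1.** Distinct points have different digits, since the diameters tend to zero. So the order is total.

Let $X$ be non-empty and compact. Call a tuple in $\mathcal P_1\times\dots\times\mathcal P_j$ *feasible for $X$* if its sets have a common point in $X$. Let $X_j$ be the set of those common points for the lexicographically least feasible tuple. The digits of a point of $X_j$ form a feasible tuple that is coordinatewise no larger, so they equal that tuple. Thus $X_j$ consists exactly of the points of $X$ whose first $j$ digits are least.

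The $X_j$ are nested non-empty compact sets with vanishing diameters, and their common point is $\min X$. Feasibility of a tuple is a closed condition on $X$ in the Hausdorff metric. Hence $X\mapsto\min X$ is a pointwise limit of Borel maps.

Along a non-decreasing sequence, each digit is eventually constant, by induction on its position. The sequence therefore converges, and $m=1$.

**Part 2.** Fix $a$ strictly between the extreme values of $f$. The relative boundary of $\{f<a\}$ disconnects the cube, so it is infinite when $d\ge2$. Also, $f=a$ on this boundary. Given $k$ of its points, choose $y_n\in\{f<a\}$ approaching them cyclically, with $f(y_n)$ strictly increasing. This sequence shows that $m\ge k$.

**Part 3.** Take a sequence of distinct points with exactly $k$ cluster points, none of which is a term. List its terms first, in their given order, and then all other points in a cover order. A compact set either contains a first term or avoids the sequence, so the order is admissible. A non-decreasing sequence either converges or has all its cluster points among the $k$ given ones. Hence $m=k$. ∎

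## D Proof of Theorem 2

We take $K=2$ and $\mu=0$. Let $S_{j,l}$ be the sum of the first $l$ rewards of arm $j$. Let $\mathcal G(t_0)$ be the event that $S_{j,l}^2/l\le\sqrt{\log t}$ for both arms, all real $t\ge t_0$ and all $l\le t$. This event does not depend on the problem. By the law of the iterated logarithm, its probability tends to one as $t_0\to\infty$.

**The points.** Only countably many points are the least or greatest element of an open box with rational corners. Let $\bar x$ be any other interior point of the cube. Each small rational box around $\bar x$, with $\bar x$ removed, is connected and contains both predecessors and successors of $\bar x$. It therefore contains a point in the closure of both classes.

Choose such points $q_n$ so that $\theta_n=\|q_n-\bar x\|$ satisfies $\theta_1\le1/10$ and $\theta_{n+1}\le\theta_n^2$. Then choose $y_n\prec\bar x\prec z_n$ within $\theta_n/10$ of $q_n$. Take them so close together that $r_n=\|y_n-z_n\|$ satisfies, with $r_0=1$,
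$$r_n\le\theta_n^4r_{n-1},\qquad\xi(1/r_n)\le\theta_n^3,\qquad\mathbb P(\mathcal G(1/r_n))\ge1-\theta_n^3.\tag{7}$$
Each set $\{\bar x\}\cup\{y_l:l\ge n\}$ is compact, and its least element is some $y_l$. So $(y_n)$ has an increasing subsequence. All our conditions pass to subsequences, and we may assume $y_1\prec y_2\prec\cdots$.

**The problem.** Let $Y=\{\bar x\}\cup\{y_n,z_n:n\ge1\}$, and set
$$v(y_n)=v(z_n)=\theta_n,\quad v(\bar x)=0,\qquad c(y_n)=r_n,\quad c(z_n)=c(\bar x)=0.$$
Both functions are $2$-Lipschitz on $Y$. Extend them to Lipschitz functions with values in $[0,1/10]$. Consider the wall problem with $u=(\frac12+v,\frac12-v)$, $M=2$ and marked points $z_1,y_1$.

By Lemma 6, $\mathcal X_F(0)=\{\bar x,z_1,z_2,\dots\}$ and $y_l\in\mathcal X_F(r_l\mathbf 1)$. For $\|\lambda\|\le1/16$, comparing $y_l$ with $z_l$ shows that
$$y_l\in\mathcal X_F(\lambda)\ \Longrightarrow\ \|\lambda\|\ge r_l/2.\tag{8}$$
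Since $\|y_l-z_l\|=r_l$, (8) and Lemma 5 show that the instance is Lipschitz.

**The selected answers.** Let $n$ be large and work on $\mathcal G(1/r_n)$. All $o(\cdot)$ terms below are deterministic and refer to $n\to\infty$.

For $t\ge1/r_n$, (1) shows that $\hat\mu(t)$ and $C_t$ lie in $\{\|\lambda\|\le1/16\}$. Then $\omega(t)=u(x_t)$, whose coordinates are at least $0.4$. Hence $N_j(t)\ge t/3$ for $t\ge r_n^{-3/2}$. For such $t$, put $\rho_t=\sqrt{2\log g(t)/t}$. Then $\|\hat\mu(t)\|=o(\rho_t)$, so
$$[-\rho_t/2,\rho_t/2]^2\subseteq C_t\subseteq[-2\rho_t,2\rho_t]^2.$$
Thus $y_l\in\mathcal X_t$ if $r_l\le\rho_t/2$. By (8), $y_l\notin\mathcal X_t$ if $r_l>4\rho_t$.

Let $t_n$ be the large solution of $\rho_{t_n}=2r_n$. Then $t_n\ge r_n^{-2}$, and (7) gives $\theta_n^2t_n\ge r_n^{-3/2}$. For $t\ge\theta_n^2t_n$ we have $\rho_t\le2r_n/\theta_n<r_{n-1}/4$. For $t\ge100t_n$ we have $\rho_t\le(1+o(1))r_n/5<r_n/4$. It follows that:

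- $x_t=y_n$ for $\theta_n^2t_n\le t\le t_n$;
- $x_t\in\{y_l:l\ge n\}$ for $t\ge t_n$;
- $x_t\in\{y_l:l>n\}$ for $t\ge100t_n$.

**The loss.** Let $400t_n\le t\le800t_n$ and $\bar v=N_1(t)/t-1/2$. The rounds before $\theta_n^2t_n$, the rounds after $100t_n$, and the tracking error each contribute $o(\theta_nt_n)$ to $t\bar v$. The remaining rounds contribute between $(1-o(1))\theta_nt_n$ and $100\,\theta_nt_n$. So $\bar v\in[\theta_n/900,\theta_n/3]$. As $v(Y)$ avoids the interval $(\theta_n^2,\theta_n)$, the distance from $\bar v$ to $v(Y)$ is at least $\theta_n/1000$.

We have $N(t)/t\ge u(x)/2$ for all $x$. Hence (5) applies, with $\chi\ge1+4(v(x)-\bar v)^2$, and
$$Z_t\le\max_x\frac{t\,b(x)^2}{2+8(v(x)-\bar v)^2}.$$
For each $x$, either $|v(x)-\bar v|\ge\theta_n/2000$, or $\kappa(x)\ge\theta_n/2000$ and so $b(x)\le1-\theta_n/1000$. Therefore $Z_t\le t/(2+a\theta_n^2)$, where $a=10^{-6}$.

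**Conclusion.** Choose $\delta$ so that $L=200t_n$. For $t<1/r_n$,
$$Z_t\le\tfrac12\sum_jN_j(t)(|\hat\mu_j(t)|+3)^2=O(1/r_n)<L.$$
For $1/r_n\le t\le400t_n$, Lemma 6 gives $Z_t\le t/2\le L$. By the previous paragraph, $Z_t\le L$ continues to hold up to time $(2+a\theta_n^2)L$. The algorithm cannot stop earlier, so for large $n$, by (7),
$$\mathbb E_0[\tau_\delta]\ge(1-\theta_n^3)(2+a\theta_n^2)L\ge(2+\theta_n^3)L\ge\big(T^*(0)+\xi(L)\big)L.\qquad∎$$

## E Random Orders

### E.1 Proof of Theorem 3, Part 1

Let $R=20d^2$, $B=(6R+7)^d$ and $H=1+\log B$. Then $R\ge2H$. Put $s_j=R^{-j}$.

The list $\mathcal P_j$ consists of the closed sup-norm balls of radius $r_j$ centred at the points of $s_j\mathbb Z^d\cap[0,1]^d$. The radius $r_j$ is uniform on $[s_j,2s_j]$, and the centres are listed by a uniform permutation $\pi_j$. All these choices are independent.

**Reduction to a change of radii.** Fix $F$ and $j\ge1$ with $s_j\ge\epsilon$. For radii $r\in\prod_{i\le j}[s_i,3s_i]$, let $\Pi(r)$ be the least tuple of $j$ centres that is feasible for $F$, as in Appendix C.

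Let $F\subseteq X\subseteq\mathcal B_\epsilon(F)$. A tuple feasible for $F$ is feasible for $X$. A tuple feasible for $X$ at radii $r$ is feasible for $F$ at radii $r+\epsilon\mathbf 1$. So the tuple of $\min X$ lies between $\Pi(r+\epsilon\mathbf 1)$ and $\Pi(r)$. If these two agree, then $\min X$ and $\min F$ share a ball of level $j$, and $\mathrm{osc}_\epsilon(F)\le4s_j$.

**Changing one radius.** Fix $i\le j$ and all radii except $r_i$. As $r_i$ increases through $[s_i,3s_i]$, the set of feasible tuples grows, so $\Pi$ is monotone. Let $V_l$ be the number of values taken by its prefix of length $l$.

Every level covers the cube, so every feasible prefix extends to a feasible tuple. The prefix of $\Pi$ of length $l$ is therefore the least feasible $l$-tuple, and it depends on no permutation after $\pi_l$. In particular, $V_{i-1}=1$.

For $l\ge i$, condition on $\pi_1,\dots,\pi_{l-1}$. This determines the $V_{l-1}$ intervals of $r_i$ on which the prefix of length $l-1$ is constant. On each interval, the centres that extend this prefix feasibly form a growing set that does not depend on $\pi_l$. There are at most $B$ of them. Indeed, for $l\ge2$ they lie within $3s_{l-1}+3s_l$ of the previous centre, and level one has only $(R+1)^d$ centres.

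List these centres in order of arrival. The $q$-th one precedes all earlier ones under $\pi_l$ with probability $1/q$. So the expected number of different first elements is at most $\sum_{q\le B}1/q\le H$. Hence $\mathbb E V_l\le H\,\mathbb EV_{l-1}$, and $\mathbb EV_j\le H^{j-i+1}$.

Given the permutations, adding $\epsilon$ to a uniform $r_i\in[s_i,2s_i]$ changes $\Pi$ with probability at most $V_j\epsilon/s_i$.

**Summing over scales.** Increase the radii by $\epsilon$ one at a time. They stay in the allowed ranges, so
$$\mathbb P(\mathrm{osc}_\epsilon(F)>4s_j)\le\sum_{i\le j}\frac{\epsilon}{s_i}H^{j-i+1}=\frac{H\epsilon}{s_j}\sum_{i\le j}\Big(\frac HR\Big)^{j-i}\le\frac{2H\epsilon}{s_j}.$$
Let $J=\lfloor\log_R(1/\epsilon)\rfloor$. Since $\mathrm{osc}_\epsilon(F)\le1$,
$$\mathbb E[\mathrm{osc}_\epsilon(F)]\le4s_J+\sum_{j=1}^J4s_{j-1}\,\mathbb P(\mathrm{osc}_\epsilon(F)>4s_j)\le4R\epsilon+8RHJ\epsilon.$$
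As $H/\log R=O(d)$, the right side is $O(d^3\epsilon\log(1/\epsilon))$. ∎

### E.2 Proof of Theorem 3, Part 2

Work in a two-dimensional face of the cube, viewed as a subset of $\mathbb C$ with centre $z_0$. Let $n=\lfloor\log_4(1/(3\epsilon))\rfloor$. For $j\le n$, let $M_j=\lceil\pi4^{-j}/\epsilon\rceil\le4^{1-j}/\epsilon$. For $a\in\mathbb Z^n$, define
$$F_a=\Big\{z_0+\sum_{j=1}^n\sigma_j4^{-j}e^{\mathrm i\pi a_j/M_j}:\sigma\in\{-1,1\}^n\Big\}.$$
These sets have three properties.

- Two points of $F_a$ with different signs $\sigma_j$ are at Euclidean distance at least $\frac43\,4^{-j}$.
- Increasing $a_j$ by one moves each point by at most $\epsilon$.
- Increasing $a_j$ by $M_j$ restores the set and reverses the sign $\sigma_j$ of each point.

Fix a realization of $S$ and $\bar S$, and let $\mathrm{err}(F)$ be the supremum in the statement. During $M_j$ successive increments of $a_j$, the sign $\sigma_j$ of $\bar S(F_a)$ must change at least once. So two consecutive sets $F,F'$ satisfy
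$$|\bar S(F)-\bar S(F')|\ge\tfrac43\,4^{-j}-\epsilon\ge4^{-j}.$$
The set $X=F\cup F'$ is allowed in the supremum for both $F$ and $F'$. One of them therefore has $\mathrm{err}\ge4^{-j}/(2\sqrt2)\ge4^{-j}/3$.

Now draw each $a_j$ independently and uniformly modulo $M_j$. We have shown that $\mathbb P(\mathrm{err}(F_a)\ge4^{-j}/3)\ge1/M_j\ge4^{j-1}\epsilon$ for every $j\le n$. Hence
$$\mathbb E_a[\mathrm{err}(F_a)]\ge\sum_{j=1}^n\frac{4^{-j}-4^{-j-1}}3\cdot4^{j-1}\epsilon=\frac{n\epsilon}{16}.$$
Averaging over $S$ and $\bar S$ and choosing the worst $a$ completes the proof. ∎

### E.3 Proof of Theorem 4

Condition on the order, and let $F=\mathcal X_F(\mu)$ and $\bar x=\min F$. By Lemma 2 and the first Hölder condition, for large $s$, on $G_s$,
$$F\subseteq\mathcal X_s\subseteq\mathcal B_{\epsilon_s}(F),\qquad\epsilon_s=C\zeta_s^\alpha.$$
So $\|x_s-\bar x\|\le\mathrm{osc}_{\epsilon_s}(F)$. By (3) and the second Hölder condition,
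$$D(\mu,\omega(s),\neg\bar x)\ge D(\mu)-C\zeta_s-C\,\mathrm{osc}_{\epsilon_s}(F)^\gamma.$$

Let $L$ be large, $\bar t=\lceil4KT^*(\mu)L\rceil$, and $W=\sum_{2\le s\le\bar t}\mathrm{osc}_{\epsilon_s}(F)^\gamma$. For $t\ge\bar t$, the first inequality of Lemma 4 gives $Z_t\ge tD(\mu)/(2K)>\beta_{t,\delta}$ on $\mathcal E_t$, whatever the order. For $T^*(\mu)L\le t\le\bar t$, (4) and superadditivity give, on $\mathcal E_t$,
$$Z_t\ge tD(\mu)-CL^{3/4}\sqrt{\log L}-CW.$$
Hence (2) applies with $t_0=T^*(\mu)L+C(L^{3/4}\sqrt{\log L}+W)$, where no constant depends on the order.

It remains to average over the order. By Jensen's inequality and Theorem 3,
$$\mathbb E[W]\le C+C\sum_{2\le s\le\bar t}\big(s^{-\alpha/4}(\log s)^{3/2}\big)^\gamma=O\big(L^{1-\alpha\gamma/4}(\log L)^{3/2}\big).$$
This bound also dominates $L^{3/4}\sqrt{\log L}$, which proves the theorem. ∎
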